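# A Dimension-Free Gaussian Bound on the Probability That Geo-Private Vector Consensus Ends in a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurate resilient vector consensus can be under $\rho$-concentrated geo-privacy (CGP), when accuracy is the probability that the final value lies in a convex set. Liu *et al.* use Gaussian noise and ask whether another distribution, possibly with dependent coordinates, does better. We show that the gain is at most an absolute constant factor in the noise scale. Specifically, let $\sigma=(2\rho)^{-1/2}$. Every additive noise satisfying $\rho$-CGP falls in a closed convex set $K\subseteq\mathbb R^d$ with probability at most that of an optimally centered Gaussian with covariance $(\sigma/C_0)^2I_d$, where $C_0$ is an absolute constant. The set need not be symmetric, and the probability may be arbitrarily small. Then, we prove the same bound for the final value of every $\rho$-CGP consensus algorithm, in the worst case over common translations of the initial states. Both bounds extend to partially protected states. Given broadcast and a public coin, this determines the best probability of ending in the normal agents' convex hull plus $K$, with $f$ of $n$ agents faulty, up to $C_0$ in scale and $1-f/n$ in probability. Finally, examples show that a factor $\sqrt{\pi/2}$ in scale is unavoidable and that the bound fails under three weaker privacy notions.

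## I. Introduction

In resilient vector consensus, normal agents must agree on a point in the convex hull of their initial states although some agents are faulty. If the initial states must also be hidden from an eavesdropper, the final value becomes random and may leave the hull. One then asks for the probability that it stays in the hull, or in a convex region around it.

Liu, Zhao, Chai, Cheng and Chen [1] study this question under concentrated geo-privacy (CGP) [2]. Their algorithm, PP-ADRC, adds Gaussian noise to the centerpoint iteration of [3]. They measure accuracy by the probability of ending in an ellipsoid or in an enlarged hull, and they allow only some coordinates to be protected. They leave open which noise is optimal, naming high dimension and dependence between coordinates as the obstacles. We answer this question up to an absolute constant, for all convex regions at once. Three lines of work are closely related.

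**Optimal noise for expected error.** Nozari *et al.* [4] show that a single perturbation of the initial states minimizes the variance within their family of private averaging algorithms. For mean-square error, the Cramér–Rao inequality singles out Gaussian noise; see [5], [6] for asymptotic results under differential privacy (DP). Nikolov and Tang [7] prove near-optimality of Gaussian mechanisms among unbiased ones for $\ell_p$ errors with $p\ge2$.

**Lower bounds for general norms.** The closest result is due to Pathak and Zhivotovskiy [8], who build on [9], [10]. Suppose that the Kullback–Leibler (KL) divergence between translates of a centered vector is at most quadratic in the shift. They prove that its expected support function on any bounded set is at least a constant times the Gaussian one. This covers the expected value of every norm of a centered CGP noise. It does not give our bound, which is false under their hypothesis (Proposition 3).

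**Gaussian comparison on convex sets.** Hájek's convolution theorem [11] gives a comparison on symmetric convex sets in the large-sample limit. For an even density $p$ with $-\nabla^2\log p\preceq I$ everywhere, a nonasymptotic comparison on such sets follows from Royen's correlation inequality [12]. Mourtada [13] characterizes small-ball probabilities of Gaussian processes themselves.

Three difficulties remain. (i) CGP gives no pointwise Hessian bound, and implies neither log-concavity nor independence of coordinates. (ii) Hulls can be thin, so the probability can be tiny. A constant-factor loss in its logarithm cannot then be repaired by rescaling the noise. (iii) Hulls are not symmetric. We handle these by a heat flow that compares the given noise with Gaussians of all small scales together. The contributions are as follows.

- We prove that no CGP noise is more likely to fall in a closed convex set than an optimally centered Gaussian of $C_0$ times smaller scale (Theorem 1). To our knowledge, this is the first such comparison that holds at every probability level with a dimension-free constant.
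- We extend the bound to arbitrary consensus algorithms, in the worst case over translations of the initial states (Theorem 2). With broadcast and a public coin, we match it up to $C_0$ in scale and $1-f/n$ in probability (Theorem 3). For PP-ADRC, one Gaussian draw per agent is optimal up to $C_0$ for symmetric convex constraints on the noise sequence (Theorem 4).
- We show that the constant is at least $\sqrt{\pi/2}$, with equality for one protected coordinate. No absolute constant works under bounded Rényi orders, concentrated DP, or $(\varepsilon,\delta)$-DP.

Sections II and III give the preliminaries and the problem. Section IV proves the bound for noise, and Section V applies it to consensus. Section VI contains the examples, and Section VII concludes.

## II. Preliminaries

**Basic Notations:** We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, $g$ for a standard Gaussian vector, $\varphi$ for its density, and $\Phi$ for the standard normal distribution function. The *protected subspace* $W\subseteq\mathbb R^d$ is nonzero. Its orthogonal projection is $P_W$, and $g_W=P_Wg$. Full protection means $W=\mathbb R^d$. A *convex body* is a compact convex set with nonempty interior, and $K$ is *symmetric* if $K=-K$.

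**Privacy Notions:** The Rényi divergence of order $\alpha>1$ between densities $p$ and $q$ is $D_\alpha=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$. It is nondecreasing in $\alpha$, additive over products, weakly lower semicontinuous, and does not increase under data processing [14]. We apply it to random vectors through their laws.

**Definition 1.** A random vector $Z$ is *$\sigma$-private along $W$* if
$$D_\alpha(Z+h\,\|\,Z)\le\frac{\alpha|h|^2}{2\sigma^2}\qquad\text{for all }\alpha>1,\ h\in W.\tag{1}$$

For $W=\mathbb R^d$, this says that $x\mapsto x+Z$ satisfies $\rho$-CGP with $\rho=1/(2\sigma^2)$. The noise $\sigma g_W$ satisfies (1) with equality.

**Gaussian Tools:** For a closed convex set $K$ and $s>0$, let
$$Q^W_s(K)=\sup_{a\in\mathbb R^d}\mathrm P\{a+sg_W\in K\}.\tag{2}$$
We omit $W$ when $W=\mathbb R^d$, and use three facts.

1. The probability in (2) is log-concave in $a$, by Prékopa's theorem. For symmetric $K$ it is therefore largest at $a=0$.
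2. If $W=\mathbb R^d$ and $K$ is a convex body, the supremum is attained at a point of $K$. Indeed, the probability vanishes as $|a|\to\infty$, and a critical point $a$ is the barycenter of $N(a,s^2I)$ restricted to $K$.
3. $Q_s^W(K)$ is continuous in $s$, because the law of $sg_W$ is continuous in total variation.

We also use van Handel's strengthening [15, Theorem 1.1] of Talagrand's comparison theorem [16].

**Lemma 1 ([15]).** *There is an absolute constant $\kappa$ such that, if $\mathbb Ee^{\langle\theta,X\rangle}\le e^{|\theta|^2/2}$ for all $\theta\in\mathbb R^d$, then $\mathbb EF(X)\le\mathbb EF(\kappa g)$ for every convex $F:\mathbb R^d\to\mathbb R$.*

The hypothesis in [15] is that $X$ is centered and its unit projections have two-sided tails at most $2e^{-x^2/2}$. This follows from the hypothesis above. Throughout, we set
$$C_0=3\sqrt3\,\pi\kappa .$$
The recent preprint [17] gives $\kappa=2\sqrt2$, for which $C_0<47$. Our proofs do not depend on this value.

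## III. Problem Formulation

### A. Network Model

There are $n$ agents, of which a fixed unknown set of at most $f<n$ are faulty. The normal agents have initial states $\overline{\mathbf x}_0=(x_i(0))_i$ in $\mathbb R^d$, with convex hull $\mathcal A$. Faulty agents choose their messages by an arbitrary rule from the earlier messages, the public coins and their own randomness. The *transcript* $\mathbf Y$ consists of all messages and public coins. All rules are measurable. Our impossibility results place no restriction on the graphs, the update rule or the number of iterations.

**Definition 2.** An algorithm satisfies *$\rho$-CGP along $W$* if, for each behavior of the faulty agents,
$$D_\alpha\big(\mathbf Y_{\overline{\mathbf x}_0}\,\|\,\mathbf Y_{\overline{\mathbf x}_0'}\big)\le\alpha\rho\max_i|x_i(0)-x_i'(0)|^2\tag{3}$$
for all $\alpha>1$ and all initial states with $x_i(0)-x_i'(0)\in W$ for every normal agent $i$.

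For $W=\mathbb R^d$, this is the inequality required in [1]. The *final value* $\xi$ is computed from the transcript, or is a limit in distribution of quantities so computed. Hence (3) also holds with $\xi$ in place of $\mathbf Y$. Theorem 2 uses only this consequence.

### B. The PP-ADRC Iteration

In PP-ADRC, agent $i$ sends $y_i(t)$ and updates its state by
$$y_i(t)=x_i(t)+\eta_i(t),\qquad x_i(t+1)=\gamma_i(t)s_i(t)+(1-\gamma_i(t))x_i(t).\tag{4}$$
Here $s_i(t)$ is a centerpoint computed from the received messages, and we take the step sizes $\gamma_i(t)\in(0,1)$ to be fixed in advance. In [1], the noises are independent with law $N(0,\lambda^2\upsilon^{2t}I)$, where $\upsilon<1$. A limit of the states is then also a limit of the messages, so it is a final value in our sense. We use no convergence or accuracy theorem of [1].

### C. Problems of Interest

1. How likely can a private noise be to fall in a given convex set?
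2. Can interaction, bias or state-dependent noise give a better final value?
3. Which noise sequence should be used in (4)?

## IV. Noise Analysis

In this section, we first turn privacy into a bound on the gradient of the log-density. We then prove two Gaussian lemmas and combine them with this bound along a heat flow.

### A. Three Lemmas

If $Z$ has a positive $C^1$ density $p$, its *score* is $S=\nabla\log p(Z)$.

**Lemma 2.** *If such a $Z$ is $\sigma$-private along $W$, then $\mathbb Ee^{\langle\theta,S\rangle}\le e^{|\theta|^2/(2\sigma^2)}$ for all $\theta\in W$.*

*Proof.* Taking $h=-\theta/\alpha$ in (1) gives
$$\mathbb E\left[\left(\frac{p(Z+\theta/\alpha)}{p(Z)}\right)^{\alpha}\right]\le\exp\left(\frac{(\alpha-1)|\theta|^2}{2\alpha\sigma^2}\right).$$
As $\alpha\to\infty$, the integrand tends to $e^{\langle\theta,S\rangle}$. Fatou's lemma gives the claim. ∎

The next lemma is a form of the classical Herbst argument; compare [18].

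**Lemma 3.** *If $F\ge0$ is $C^1$ and $|\nabla F|^2\le\frac23F$, then $\mathbb Ee^{F(g)}\le\big(\mathbb Ee^{-F(g)}\big)^{-2}$.*

*Proof.* The function $\sqrt F$ is $6^{-1/2}$-Lipschitz, so $\psi(\theta)=\log\mathbb Ee^{\theta F(g)}$ is finite and smooth for $\theta<3$. The Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(v^2)\le2\mathbb E|\nabla v|^2$ [19], applied to $v=e^{\theta F/2}$, gives $\theta\psi'-\psi\le\theta^2\psi'/3$. Thus, for $\theta\neq0$,
$$\frac{d}{d\theta}\left[\Big(\frac1\theta-\frac13\Big)\psi(\theta)\right]=\frac{\theta\psi'-\psi-\theta^2\psi'/3}{\theta^2}\le0 .$$
The bracket extends continuously to $\theta=0$. Comparing its values at $1$ and $-1$ gives $\frac23\psi(1)\le-\frac43\psi(-1)$. ∎

For symmetric $K$, the next lemma is the (B)-theorem of Cordero-Erausquelin, Fradelizi and Maurey [20]. The version with optimized translations appears in Ammari [21]. We include a proof by the method of [20].

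**Lemma 4.** *For every convex body $K$, $\log Q_s(K)$ is a concave function of $\log s$.*

*Proof.* For an integrable $U\ge0$, put
$$H(z,a)=\log\int e^{-|e^zx-a|^2/2}\,U(x)\,dx,\qquad h(z)=\max_aH(z,a).$$
When $U=\mathbf 1_K$, the function $h(z)$ differs from $\log Q_{e^{-z}}(K)$ by an affine function of $z$. So we must show that $h$ is concave.

Convolving $\mathbf 1_K$ with a narrow Gaussian and multiplying by $e^{-\epsilon|x|^2}$ approximates it in $L^1$, and the corresponding functions $h$ converge pointwise. We may therefore assume that $U$ is smooth, positive and strongly log-concave.

A probability measure whose potential has Hessian at least $cI$ satisfies the Poincaré inequality with constant $1/c$ [19]. The matrix $\nabla_a^2H+I$ is the covariance of such a measure with $c>1$, so $\nabla_a^2H\prec0$. The maximizer $a(z)$ is thus unique and smooth.

After an affine change of $x$, it suffices to show $h''(0)\le0$ when $a(0)=0$. Take expectations under $\nu\propto e^{-|x|^2/2}U$. Maximality gives $\mathbb Ex=0$. With $v=a'(0)$ and $F(x)=\langle x,x-v\rangle$, differentiation gives
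$$h''(0)=\operatorname{var}F-\mathbb E\big(|x-v|^2+|x|^2\big)=\operatorname{var}F-2\mathbb E|x|^2-|v|^2 .\tag{5}$$

Let $L=\Delta+\langle\nabla\log\nu,\nabla\rangle$, and let $\zeta$ be smooth and compactly supported. For vectors, $\operatorname{var}$ denotes the sum of the coordinate variances. Bochner's formula and the Poincaré inequality give
$$\mathbb E(L\zeta)^2\ge\mathbb E\|\nabla^2\zeta\|_{\rm HS}^2+\mathbb E|\nabla\zeta|^2\ge2\operatorname{var}\nabla\zeta+|\mathbb E\nabla\zeta|^2 .$$
Integrate by parts, and complete the square separately for the means and for the centered parts. Since $\nabla F=2x-v$, we get
$$\begin{aligned}\operatorname{var}F-\mathbb E(F-\mathbb EF+L\zeta)^2&=2\mathbb E\langle\nabla F,\nabla\zeta\rangle-\mathbb E(L\zeta)^2\\&\le\tfrac12\operatorname{var}\nabla F+|\mathbb E\nabla F|^2=2\mathbb E|x|^2+|v|^2 .\end{aligned}$$
The functions $L\zeta$ are dense among the mean-zero functions of $L^2(\nu)$ [19], [20]. Hence (5) is nonpositive. ∎

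### B. Comparison by Heat Flow

**Proposition 1.** *Let $Z$ have a positive $C^1$ density $p$, with $p$ and $\nabla p$ bounded. Suppose that its score satisfies $\mathbb Ee^{\langle\theta,S\rangle}\le e^{|\theta|^2/2}$ for all $\theta\in\mathbb R^d$. Then $\mathrm P\{Z\in K\}\le Q_{1/C_0}(K)$ for every convex body $K$.*

*Proof.* We add Gaussian noise to $Z$ gradually while contracting $Z$ toward a point of $K$. This bounds $\mathrm P\{Z\in K\}$ by a geometric mean of the numbers $Q_s(K)$ over small scales $s$. Lemma 4 then replaces the mean by a single scale.

*Step 1: Setup.* Let $T=4/C_0^2$. For $0<\tau\le T$, define
$$u_\tau(y)=\mathrm P\{y+\sqrt\tau g\in K\},\qquad m(\tau)=-\log\max_yu_\tau(y),\qquad V_\tau=-\log u_\tau-m(\tau).$$
Translate $Z$ and $K$ together so that $u_T$ is largest at $0$. This does not change the score, and $0\in K$ by Fact 2. The sets $K/\sqrt\tau$ then shrink as $\tau$ grows, so
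$$u_\tau(0)\ge e^{-m(T)}\quad\text{and}\quad0\le m(\tau)\le m(T)\qquad(0<\tau\le T).\tag{6}$$

The function $V_\tau$ is smooth, nonnegative and convex. Moreover, $e^{|y|^2/(2\tau)}u_\tau(y)$ is a Laplace transform and hence log-convex, so $\nabla^2V_\tau\preceq I/\tau$. Therefore $0\le V_\tau(y-\tau\nabla V_\tau(y))\le V_\tau(y)-\frac\tau2|\nabla V_\tau(y)|^2$, that is,
$$|\nabla V_\tau|^2\le2V_\tau/\tau .\tag{7}$$

On $(0,T)$, put
$$\omega(\tau)=\frac1{\pi\sqrt{\tau(T-\tau)}},\qquad b(\tau)=1-\frac13\int_0^\tau\omega,\qquad r(\tau)=\frac1\kappa\sqrt{\frac{\tau(T-\tau)}{3T}} .$$
Here $\omega$ is a probability density, so $b$ decreases from $1$ to $2/3$. The choice of $T$ gives
$$-b'r=\frac1{3\pi\kappa\sqrt{3T}}=\frac12,\qquad(\kappa r)^2\le\min\{\tau/3,\ T-\tau\}.\tag{8}$$

*Step 2: An exponential moment of the score.* By (7) and (8), the function $x\mapsto V_\tau(\kappa rx)$ satisfies the hypothesis of Lemma 3. By (6) and (8),
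$$\mathbb Ee^{-V_\tau(\kappa rg)}=e^{m(\tau)}\,u_{\tau+\kappa^2r^2}(0)\ge e^{m(\tau)-m(T)} .$$
Apply Lemma 1 to $-S$ and the convex function $x\mapsto e^{V_\tau(rx)}$, and then apply Lemma 3. This gives
$$\log\mathbb Ee^{V_\tau(-rS)}\le\log\mathbb Ee^{V_\tau(\kappa rg)}\le2\big(m(T)-m(\tau)\big).\tag{9}$$

*Step 3: A differential inequality.* Let $Y=b(\tau)Z$, $G(\tau)=\mathbb Eu_\tau(Y)$ and $\Lambda=-\log G$. Since $K$ is compact, $u_\tau$ and its derivatives have Gaussian decay, locally uniformly in $\tau>0$. We may therefore differentiate under the expectation and integrate by parts. The heat equation $\partial_\tau u_\tau=\frac12\Delta u_\tau$ gives
$$\begin{aligned}G'&=\tfrac12\mathbb E\Delta u_\tau(Y)+b'\,\mathbb E\langle\nabla u_\tau(Y),Z\rangle\\&=\mathbb E\Big\langle\nabla u_\tau(Y),\,b'Z-\frac S{2b}\Big\rangle\\&=\frac{-b'}b\,\mathbb E\big[u_\tau(Y)\langle\nabla V_\tau(Y),Y+rS\rangle\big].\end{aligned}$$
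The last line uses (8) and $\nabla u_\tau=-u_\tau\nabla V_\tau$. By convexity and nonnegativity of $V_\tau$,
$$\langle\nabla V_\tau(Y),Y+rS\rangle\ge V_\tau(Y)-V_\tau(-rS)\ge-V_\tau(-rS).$$

Let $\widetilde{\mathbb E}$ denote expectation after reweighting by the probability density $u_\tau(Y)/G$. We have shown that $b\Lambda'\le-b'\,\widetilde{\mathbb E}V_\tau(-rS)$. The reweighting density is at most $e^{\Lambda-m(\tau)}$. Jensen's inequality and (9) thus give
$$\widetilde{\mathbb E}V_\tau(-rS)\le\log\widetilde{\mathbb E}e^{V_\tau(-rS)}\le\Lambda-m(\tau)+2\big(m(T)-m(\tau)\big).$$
Since $-b'=\omega/3$, we obtain
$$(b\Lambda)'\le\omega(\tau)\Big(\tfrac23m(T)-m(\tau)\Big).\tag{10}$$

*Step 4: Integration.* As $\tau\to0$, we have $u_\tau(b(\tau)z)\to\mathbf 1_K(z)$ outside the null set $\partial K$. Hence $G(\tau)\to\mathrm P\{Z\in K\}>0$. Also, $G$ is continuous at $T$. Integrating (10) gives
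$$\tfrac23\Lambda(T)+\log\mathrm P\{Z\in K\}\le\tfrac23m(T)-\int_0^T\omega\,m .$$
Because $G(T)\le\max u_T$, we have $\Lambda(T)\ge m(T)$. Therefore
$$-\log\mathrm P\{Z\in K\}\ge\int_0^T\omega(\tau)\,m(\tau)\,d\tau .\tag{11}$$
By Lemma 4, $m$ is a convex function of $\log\tau$. The substitution $\tau=T\sin^2\theta$ gives $\int_0^T\omega(\tau)\log\tau\,d\tau=\log(T/4)$. By Jensen's inequality, the right side of (11) is at least $m(T/4)=-\log Q_{1/C_0}(K)$. ∎

### C. Arbitrary Private Noise

**Theorem 1.** *If $Z$ is $\sigma$-private along $W$, then every closed convex set $K\subseteq\mathbb R^d$ satisfies*
$$\mathrm P\{Z\in K\}\le Q^W_{\sigma/C_0}(K).\tag{12}$$
*In particular, for every seminorm $\|\cdot\|$ and every $r\ge0$,*
$$\mathrm P\{\|Z\|\le r\}\le\mathrm P\{\|\sigma g_W\|\le C_0r\}.\tag{13}$$

*Proof.* By intersecting with large balls, we may assume that $K$ is compact and nonempty. For $0<\epsilon<1$, let $Z_\epsilon=Z+\epsilon g$, with $g$ independent of $Z$. Its density has the regularity required in Proposition 1. By data processing, $Z_\epsilon$ is $\sigma$-private along $W$ and $\epsilon$-private along $W^\perp$.

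Let $S_\epsilon$ be its score. Lemma 2 and Hölder's inequality with exponents $1/(1-\epsilon)$ and $1/\epsilon$ give
$$\mathbb Ee^{\langle\theta,S_\epsilon\rangle}\le e^{|A_\epsilon^{-1}\theta|^2/2},\qquad A_\epsilon=\sigma\sqrt{1-\epsilon}\,P_W+\epsilon^{3/2}P_{W^\perp}.$$
The vector $A_\epsilon^{-1}Z_\epsilon$ has score $A_\epsilon S_\epsilon$, so Proposition 1 applies to it. Use the body $A_\epsilon^{-1}K_\epsilon$, where $K_\epsilon=K+\sqrt\epsilon B$. By Fact 2, some $a_\epsilon\in K_\epsilon$ satisfies
$$\mathrm P\{Z\in K\}\,\mathrm P\{|g|\le\epsilon^{-1/2}\}\le\mathrm P\{Z_\epsilon\in K_\epsilon\}\le\mathrm P\{a_\epsilon+A_\epsilon g/C_0\in K_\epsilon\}.$$
Let $\epsilon\to0$ along a sequence on which $a_\epsilon$ converges to some $a$. Since $K$ is closed, the reverse Fatou lemma bounds the upper limit of the right side by $\mathrm P\{a+\sigma g_W/C_0\in K\}$. This proves (12), and Fact 1 gives (13). ∎

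**Remark 1.** By (13), every quantile of every norm of a private noise is at least $1/C_0$ times that of the Gaussian noise with the same privacy. This holds even if the noise is designed for one norm and one confidence level. Integrating (13) recovers the bound of [8] for expected norms, under our stronger hypothesis.

## V. Accuracy Analysis

In this section, we pass from additive noise to arbitrary algorithms, give a matching algorithm, and return to PP-ADRC. Let $\sigma=(2\rho)^{-1/2}$.

### A. Distribution of the Final Value

Fix the initial states and the behavior of the faulty agents. For $v\in W$, let $\xi_v$ be the final value when $v$ is added to every normal initial state. We average over $v$, as in the proof of the van Trees inequality.

**Theorem 2.** *Suppose that an algorithm satisfies $\rho$-CGP along $W$. Let $R>0$ and $\sigma_R=(\sigma^{-2}+R^{-2})^{-1/2}$. Let $X\sim N(0,R^2P_W)$ be independent of the randomness of the execution. For every closed convex set $K$,*
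$$\mathrm P\{\xi_X\in X+K\}\le Q^W_{\sigma_R/C_0}(K).$$
*Consequently,*
$$\inf_{v\in W}\mathrm P\{\xi_v\in v+K\}\le Q^W_{\sigma/C_0}(K).\tag{14}$$

*Proof.* Let $Z=\xi_X-X$ and $h\in W$. The map $(v,y)\mapsto y-v$ sends $(X-h,\xi_X)$ to $Z+h$ and sends $(X,\xi_X)$ to $Z$. Given that the first component equals $v$, the second components have the laws of $\xi_{v+h}$ and $\xi_v$, respectively. Let $q$ be the density of $X$ on $W$. Data processing and (3) give
$$\begin{aligned}e^{(\alpha-1)D_\alpha(Z+h\|Z)}&\le\int_Wq(v+h)^\alpha q(v)^{1-\alpha}\,e^{(\alpha-1)D_\alpha(\xi_{v+h}\|\xi_v)}\,dv\\&\le\exp\Big(\alpha(\alpha-1)|h|^2\Big(\frac1{2R^2}+\rho\Big)\Big).\end{aligned}$$
Thus $Z$ is $\sigma_R$-private along $W$, and Theorem 1 gives the first claim. An infimum is at most an average, so letting $R\to\infty$ and using Fact 3 gives (14). ∎

**Remark 2.** Translations cannot be omitted, since an algorithm with constant output is perfectly private and is exact on some inputs. Taking $R=\sigma$ shows that translations of the size of the noise suffice, at the cost of a factor $\sqrt2$ in scale.

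We now evaluate (14) on the three kinds of region considered in [1].

**Corollary 1.** *Let $p(K)$ denote the left side of (14).*

1. *If $W=\mathbb R^d$ and $K$ is an ellipsoid, or any convex body, then $p(K)\le(C_0^2\rho/\pi)^{d/2}\operatorname{vol}(K)$.*
2. *Let the first $k$ coordinates be protected, and let $w_j$ be the width of $\mathcal A$ in coordinate $j$. Let $\mathcal C$ be the product of the projection of $\mathcal A$ on $W^\perp$ with the $k$ coordinate ranges of $\mathcal A$, the $j$th extended by $r_j$ at each end. Then*
$$p(\mathcal C)\le\prod_{j=1}^k\Big[2\Phi\big(C_0\sqrt{2\rho}\,(w_j/2+r_j)\big)-1\Big].$$
3. *If $W=\mathbb R^d$ and $\mathcal A$ has diameter $\mu>0$, then*
$$p(\mathcal A)\le e^{-d/16}+n\exp\Big(-\frac{d^2}{16C_0^2\rho\mu^2}\Big).$$

*Proof.* Put $s=\sigma/C_0$. For the first claim, bound the Gaussian density by $(2\pi s^2)^{-d/2}$. For the second, use independence of the Gaussian coordinates.

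For the third, $Q_s(\mathcal A)=0$ unless $\mathcal A$ is a convex body. In that case, take an optimal center $a\in\mathcal A$. If $a+sg\in\mathcal A$, then $s|g|^2\le\max_i\langle g,x_i(0)-a\rangle$. Now use $\mathrm P\{|g|^2\le d/2\}\le e^{-d/16}$, the bound $|x_i(0)-a|\le\mu$, and a union bound over $i$. ∎

### B. Tightness with Faulty Agents

For a closed convex set $K$, define the optimal safety probability
$$p^*(K)=\sup\,\inf\ \mathrm P\{\xi\in\mathcal A+K\}.$$
The supremum is over algorithms satisfying $\rho$-CGP along $W$. The infimum is over initial states, sets of at most $f$ faulty agents, and their behaviors.

**Theorem 3.** *Suppose that the agents have synchronous reliable broadcast and a public coin drawn after the faulty set is fixed. Then*
$$\Big(1-\frac fn\Big)Q^W_\sigma(K)\le p^*(K)\le Q^W_{\sigma/C_0}(K).$$
*One algorithm achieves the lower bound for all symmetric $K$ simultaneously.*

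*Proof.* For the upper bound, apply (14) with all initial states equal to $0$.

For the lower bound, fix $a\in\mathbb R^d$. The coin selects a uniform agent $J$, which broadcasts $y=x_J(0)+\sigma g_W$. All agents output $y+a$, reading a missing message as $0$. Given $J$, the message is either this Gaussian perturbation or is independent of the normal states. Hence (3) holds. The agent $J$ is normal with probability at least $1-f/n$. In that case, $a+\sigma g_W\in K$ implies $\xi\in\mathcal A+K$. Take the supremum over $a$. For symmetric $K$, the choice $a=0$ is optimal. ∎

**Remark 3.** This algorithm serves to show tightness and gives no guarantee when $J$ is faulty. Theorem 3 therefore does not determine the best error at confidence above $1-f/n$. When $f=0$, a fixed sender replaces the coin and every confidence level is covered.

### C. Noise Selection for PP-ADRC

We now allow the noise of agent $i$ in (4) to be dependent across both coordinates and iterations. Its law must not depend on the initial states. Say that agent $i$ has *budget* $\rho_i$ if (3) holds with $\rho_i$ whenever only $x_i(0)$ changes, in any direction. Put
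$$\sigma_i=(2\rho_i)^{-1/2},\qquad c_t=\prod_{j<t}(1-\gamma_i(j)),\qquad\eta^*(t)=c_t\sigma_ig,$$
where one Gaussian vector $g$, independent of everything else, is used for all $t$.

**Theorem 4.** *The noise $\eta^*$ gives agent $i$ budget $\rho_i$. If a noise sequence $\eta_i$ as above also gives it budget $\rho_i$, then for every $H\ge0$ and every symmetric closed convex $K\subseteq\mathbb R^{d(H+1)}$,*
$$\mathrm P\{(\eta_i(t))_{t\le H}\in K\}\le\mathrm P\{(\eta^*(t))_{t\le H}\in C_0K\}.$$

*Proof.* Solving (4) gives
$$y_i(t)-\sum_{j<t}\frac{c_t}{c_{j+1}}\gamma_i(j)s_i(j)=c_tx_i(0)+\eta_i(t).\tag{15}$$
With the noise $\eta^*$, the right side is $c_t(x_i(0)+\sigma_ig)$. The transcript then depends on $x_i(0)$ only through $x_i(0)+\sigma_ig$, which proves the first claim.

For general $\eta_i$, the left side of (15) is a function of the transcript. Write $c=(c_0,\dots,c_H)$ and $N=(\eta_i(t))_{t\le H}$. Data processing gives $D_\alpha(N+c\otimes h\,\|\,N)\le\alpha\rho_i|h|^2$. So $N$ is $|c|\sigma_i$-private along $W'=\{c\otimes h:h\in\mathbb R^d\}$. The vector $|c|\sigma_ig_{W'}$ has the law of $(\eta^*(t))_{t\le H}$. Theorem 1 and Fact 1 complete the proof. ∎

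**Remark 4.** Using $\eta^*$ amounts to perturbing the initial state once and then running the noiseless iteration, as in [4]. Up to time $H$, the independent noise of [1] has covariance $D\otimes I$ with $D=\operatorname{diag}(\lambda^2\upsilon^{2t})$, and its budget is given by $\sigma_i^{-2}=c^\top D^{-1}c$. The Cauchy–Schwarz inequality gives $D\succeq\sigma_i^2cc^\top$. That noise is thus distributed as $\eta^*$ plus an independent vector, and by Fact 1 it is no more likely to lie in any symmetric convex set. Theorem 4 concerns the noise sequence itself; the limit on the final value is Theorem 2.

## VI. Examples and Comparisons

In this section, we show that the constant cannot be removed and that three natural relaxations of CGP do not suffice.

### A. Gaussian Noise Is Not Exactly Optimal

**Proposition 2.** *For every $W$, inequality (12) fails if $C_0$ is replaced by a constant below $\sqrt{\pi/2}$. If $\dim W=1$, it holds with $\sqrt{\pi/2}$.*

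*Proof.* Let $k=\dim W$. In an orthonormal basis of $W$, give $Z\in W$ independent coordinates with density $e^{-|z|/\sigma}/(2\sigma)$. A shift by $h_j$ changes the logarithm of this density by at most $|h_j|/\sigma$. A log-likelihood ratio bounded in absolute value by $\epsilon$ implies $D_\alpha\le\alpha\epsilon^2/2$ [22, Proposition 3.3]. By additivity, $Z$ is $\sigma$-private along $W$. For the cube $K=[-r,r]^k\subset W$, as $r\to0$,
$$\mathrm P\{Z\in K\}\sim(r/\sigma)^k,\qquad Q^W_{\sigma/C}(K)\sim\big(C\sqrt{2/\pi}\;r/\sigma\big)^k .$$
This forces $C\ge\sqrt{\pi/2}$.

Now let $k=1$, $\sigma=1$ and $\kappa_1=\sqrt{\pi/2}$. We may take $K$ compact. Let $L$ be the length of its longest chord parallel to $W$, so that $Q_s^W(K)=Q_s([0,L])$. From the $W$-coordinate of $Z$, subtract the lower endpoint of the chord above $P_{W^\perp}Z$, or $0$ if there is no chord. The result is a $1$-private scalar that lies in $[0,L]$ whenever $Z\in K$. It thus suffices to treat $d=1$. Smoothing as in Theorem 1, we may assume that $Z$ has a smooth positive density $p$ vanishing at infinity. Let $F$ be its distribution function.

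Zhang [23] proves that Lemma 1 holds with $\kappa_1$ when $d=1$. Choose $\beta$ with $\mathrm P\{\kappa_1g>\beta\}=F(z)$. Then Lemma 2 gives
$$p(z)=\mathbb E[S\,\mathbf 1_{Z\le z}]\le\mathbb E(S-\beta)_++\beta F(z)\le\mathbb E(\kappa_1g-\beta)_++\beta F(z)=\kappa_1\varphi\big(\Phi^{-1}(F(z))\big).$$
Hence $\Phi^{-1}\circ F$ is $\kappa_1$-Lipschitz, and $F(L)-F(0)\le Q_{1/\kappa_1}([0,L])$. ∎

### B. Comparison with Rényi and Concentrated DP

Lemma 2 uses large orders and small shifts together. Both are needed.

**Proposition 3.** *Let $d\ge3$, $\alpha_0\ge2$ and $\rho,\ell>0$. There is a centered random vector $Z$ such that, for all $h\in\mathbb R^d$,*
$$D_\alpha(Z+h\|Z)\le\begin{cases}\alpha\rho|h|^2&\text{if }1<\alpha\le\alpha_0,\\ \alpha\rho\max\{|h|,\ell\}^2&\text{if }\alpha>\alpha_0,\end{cases}$$
*and yet $\mathrm P\{Z\in rB\}/Q_s(rB)\to\infty$ as $r\to0$, for every $s>0$.*

*Proof.* Let $q$ be the probability density proportional to $\max\{0,\log(1/|z|)\}$, and let $p=(\varphi+q)/2$. A subscript $h$ denotes translation by $h$. We have $p\ge\varphi/2$ and $\int q^\alpha\le(C_d\alpha)^\alpha$, and $q_h$ is supported in $(|h|+1)B$. For $\alpha\ge2$, after enlarging $C_d$,
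$$\int p_h^\alpha p^{1-\alpha}\le2^\alpha\int(\varphi_h^\alpha+q_h^\alpha)\,\varphi^{1-\alpha}\le(C_d\alpha)^\alpha e^{\alpha(\alpha-1)|h|^2/2}.$$
Therefore
$$D_\alpha(p_h\|p)\le\alpha|h|^2/2+2\log(C_d\alpha).\tag{16}$$
Increase $\alpha_0$ so that $2\log(C_d\alpha)\le\alpha\rho\ell^2/2$ for all $\alpha\ge\alpha_0$.

Next, let $|h|\le1$ and $j\in\{2,\alpha_0\}$. Implied constants may depend on $d$ and $\alpha_0$. We have $|q_h(z)-q(z)|=O\big(|\log(|z-h|/|z|)|\big)$. By scaling, the integral of $|q_h-q|^j$ over $|z|\le2|h|$ is $O(|h|^d)$. On $2|h|<|z|\le2$ the integrand is $O(|h|^2/|z|^2)$, and elsewhere it vanishes. Since $d\ge3$,
$$\int|p_h-p|^jp^{1-j}=O\Big(\int\big(|\varphi_h-\varphi|^j+|q_h-q|^j\big)\varphi^{1-j}\Big)=O(|h|^2).$$
Integrate $x^{\alpha_0}-1-\alpha_0(x-1)=O(|x-1|^2+|x-1|^{\alpha_0})$ against $p$, with $x=p_h/p$. This gives $D_{\alpha_0}(p_h\|p)=O(|h|^2)$. By (16), the same bound holds for $|h|>1$.

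Let $Z$ be a sufficiently large multiple of a vector with density $p$. The last bound and monotonicity in $\alpha$ give the first case of the claim, and (16) gives the second. Finally, $\mathrm P\{Z\in rB\}$ is of order $r^d\log(1/r)$, whereas $Q_s(rB)=O(r^d)$. ∎

**Remark 5.** This noise satisfies the KL hypothesis of [8]. It also satisfies $\rho\ell^2$-zero-concentrated DP [22] for inputs at distance at most $\ell$. Neither condition, therefore, implies (12) with any constant.

### C. Comparison with $(\varepsilon,\delta)$-DP

Liu *et al.* compare CGP with $(\varepsilon,\delta)$-DP for inputs at Euclidean distance at most $\ell$. Under that notion, the bound fails even at probability one. We use the classical bounded noise of least Fisher information, applied to privacy in [24].

**Proposition 4.** *Let $0<\delta<1$ and $b=\pi\ell/(2\delta)$. In every dimension, some additive noise supported in $[-b,b]^d$ satisfies $(0,\delta)$-DP for shifts $|h|\le\ell$. In contrast, $Q_s([-b,b]^d)\to0$ as $d\to\infty$, for every fixed $s>0$.*

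*Proof.* Let $p$ be the product of the densities $b^{-1}\cos^2(\pi z/(2b))$ on $[-b,b]$. The partial derivatives of $\sqrt p$ are orthogonal in $L^2$, and each has norm $\pi/(2b)$. Hence the total variation distance between $p_h$ and $p$ is at most
$$\|\sqrt{p_h}-\sqrt p\|_{L^2}\le\pi|h|/(2b)\le\delta .$$
The last claim follows from $Q_s([-b,b]^d)=(2\Phi(b/s)-1)^d$. ∎

## VII. Conclusion

We bounded the probability that geo-private vector consensus ends in a convex set, in the worst case over translations of the initial states. By this measure, no choice of noise or interaction does better than a Gaussian whose scale is smaller by an absolute constant. The bound covers all dimensions, all probability levels and partial protection, and it fails under bounded Rényi orders, concentrated DP and $(\varepsilon,\delta)$-DP. Two questions remain open: the best constant when more than one coordinate is protected, and the best error for general convex sets at confidence above $1-f/n$ when faults are present.
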